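\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\mechav}{\ensuremath{\mathcal{M}_{\mathrm{AV}}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\def\epsilon{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Rubber Stamps: The Limits of Decentralised Update Selection\\ with Bayesian Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amanatidis, Birmpas, Lazos and Marmolejo-Coss\'io select one of $k$ blockchain updates by weighted approval voting, and pay each expert for having judged the winner correctly. Their experts learn nothing from the fact that a proposal has won. We ask how reliable the mechanism can be when they do. We assume that experts care only about their payments, that a uniformly random set of known size is good, and that signals are conditionally independent, with likelihoods that change by a factor of at most $\Lambda$ when a good and a bad proposal are exchanged. We show that in every equilibrium the probability of selecting a bad update is bounded away from zero, uniformly in the number of experts and their weights. When constant fractions of the proposals are good and bad, and strategies are neutral (they ignore the names of the proposals), this probability is $\Omega\big((\log k/k)^{\Lambda-1}\big)$. The bound is tight up to a constant factor: with standard jury signals, random tie-breaking and sufficiently many experts, a pure neutral equilibrium attains it. In that setting, $O(\log k)$ experts who follow their signals outperform every neutral equilibrium of every committee.
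\end{abstract}

\section{Introduction}

A blockchain community that has to choose among competing software updates needs the help of people who can read code. It also has an objective way to grade them, since the chosen update eventually either works or fails. Amanatidis et al.~\cite{ABLM} build a mechanism on this observation. Each expert approves some of the proposals, the proposal with the largest weighted approval is implemented, and each expert is paid according to whether her vote on that proposal turned out to be right.

One assumption of their analysis is that an expert's estimate of a proposal stays the same when she conditions on its being selected. The assumption is hardest to maintain when the mechanism works well. If almost every implemented update is good, then an expert who approves everything is almost always right, because her approvals of bad proposals are almost never checked. We call such an expert a \emph{rubber stamp}. A diligent colleague, who sometimes rejects a good update, earns less. But a committee of rubber stamps has no way of finding a good update.

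In this work we ask where this tension settles. \emph{How small can the probability of implementing a bad update be in equilibrium, if we may hire as many experts as we like and weight them as we like?} We find a limit that does not depend on the number of experts. In neutral equilibria it is set by the number of \emph{proposals}. An expert can afford to reject a suspicious proposal when her rejection is nearly certain to eliminate it, since she is then never graded on that vote. This requires other proposals to remain unopposed, which restricts the total amount of scrutiny the committee can apply.

\subsection{Our Contributions}

Throughout, exactly $m$ of the $k$ proposals are good, the experts have no external rewards, and their signals are conditionally independent, symmetric across proposals, and of strength at most $\Lambda$ (Section~\ref{sec:prelim}).
\begin{itemize}
\item In Section~\ref{sec:all} we show that no Condorcet jury theorem holds for the mechanism. For fixed $k$, $m$, $\Lambda$ and rewards, the failure probability is at least a positive constant. This covers all committee sizes, weights and tie-breaking orders, and all equilibria, including mixed and asymmetric ones.
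\item In Section~\ref{sec:lower} we take $m/k$ bounded away from $0$ and $1$ and consider neutral strategies, which may differ between experts but ignore the names of proposals. We prove that the failure probability is $\Omega((\log k/k)^{\Lambda-1})$, for any number of experts and any weights. The only incentive constraint used is that nobody gains by becoming a rubber stamp.
\item In Section~\ref{sec:upper} we match this bound with an exact pure neutral equilibrium, for equal weights and random tie-breaking. The construction uses $2^{O(k)}$ experts with standard jury signals, and polynomially many with another signal structure of the same strength. The reward parameters affect only the constant factors in the two bounds.
\end{itemize}

\subsection{Related Work}

The mechanism is that of \cite{ABLM}, where beliefs are fixed and outcomes are measured by the weight of the experts who believe in them. We measure the probability that the outcome is actually good, and we use none of the theorems of that paper. The difficulty of scoring advice when only the chosen action is observed is also central to decision scoring rules \cite{OS,CKRS}.

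The closest results are due to Midjord, Rodr\'iguez Barraquer and Valasek \cite{MRV17,MRV21}. For committees that take a binary decision, they show that payoffs for casting a correct vote can prevent information aggregation. The basic conflict that we study is thus already present in their work. Related effects arise with expressive motives \cite{MV} and reputational herding \cite{SS}, and the logic recalls the Grossman--Stiglitz paradox \cite{GS}. What we add is an impossibility for approval ballots over any number of alternatives, with arbitrary weights and strategies, and a tight rate for neutral equilibria. The rate comes from the possibility of replacing a rejected proposal by another good one, which a binary decision lacks.

Equilibrium analysis of jury voting goes back to Austen-Smith and Banks \cite{AB}. McLennan \cite{McL} observed that under common interests the best strategy profile is an equilibrium. For many alternatives, Chierichetti and Kleinberg \cite{CK} study how many cooperating voters are needed, and Han et al.~\cite{HIEX} study informative approval ballots in participatory budgeting. In both works voters care only about the outcome. Beccuti and Schneider \cite{BS} bound the accuracy of large symmetric committees in binary blockchain votes, using costly effort and a fixed budget. Here information is free and there is no budget constraint. Our equilibrium computation uses a Poisson approximation in the spirit of Myerson \cite{Mye}.

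\section{Preliminaries}\label{sec:prelim}

There are experts $N=\{1,\dots,n\}$ with weights $w_i>0$, and proposals $U=\{1,\dots,k\}$. The set $G$ of good proposals is a uniformly random $m$-element subset of $U$, where $1\le m\le k-1$. We write $\bar m=k-m$.

In the mechanism $\mechav$, each expert $i$ submits the set $B_i\subseteq U$ of proposals she approves and rejects the rest. The winner $W$ maximises the score $\sum_{i:\,j\in B_i}w_i$ over $j\in U$. Ties are broken by a priority order, which is either fixed or drawn independently after the vote. Expert $i$ is paid $w_i$ times the entry of the following table, where $a>0$ and $a',s\ge0$:
\[
\begin{array}{c|cc}
 & W\in G & W\notin G\\\hline
W\in B_i & a & -s\\
W\notin B_i & 0 & a'
\end{array}
\]
Experts maximise their expected payment, so we omit the factor $w_i$. Any two entries differ by at most $R=a+a'+s$.

Expert $i$ privately observes a signal $\sigma_i\in\Sigma^k$, where $\Sigma$ is finite. Signals of different experts are independent given $G$, and need not be identically distributed. Permutations of $U$ act on signals by permuting coordinates, and we assume that the law of $(G,\sigma_i)$ is invariant under them. We also assume throughout that signals are $\Lambda$-bounded for some $\Lambda>1$.

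\begin{definition}[$\Lambda$-bounded Signals]
Signals are \emph{$\Lambda$-bounded} if $\Pr[\sigma_i=\sigma\mid G=A]\le\Lambda\Pr[\sigma_i=\sigma\mid G=A']$ for all $i$ and $\sigma$, and all $m$-element sets $A,A'$ that differ by exchanging one element.
\end{definition}

The main example is the \emph{jury model}. Fix two different distributions $P_0,P_1$ with full support on $\Sigma$, and identify symbols that have the same likelihood ratio $\ell=P_1/P_0$. Given $G$, the coordinates $\sigma_{ij}$ are independent, with law $P_1$ for $j\in G$ and $P_0$ for $j\notin G$. Here we take $\Lambda=\max\ell/\min\ell$. For instance, binary signals that are correct with probability $0.6$ have $\Lambda=9/4$.

A strategy maps signals to distributions over ballots, and \emph{equilibrium} means Bayes--Nash equilibrium. The \emph{failure probability} of a strategy profile is $\epsilon=\Pr[W\notin G]$. We write $\E[X;\mathcal A]$ for $\E[X\one_{\mathcal A}]$.

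\begin{definition}[Neutral Strategies]
A strategy is \emph{neutral} if, for every permutation $\tau$ of $U$, its ballot distribution at $\tau\sigma$ is the image under $\tau$ of its ballot distribution at $\sigma$. A profile is neutral if all its strategies are. The \emph{rubber stamp} is the neutral strategy that always submits $U$.
\end{definition}

The opinions of \cite{ABLM} correspond to the posteriors $p_{ij}=\Pr[j\in G\mid\sigma_i]$. As in that paper, the \emph{honest} vote approves $j$ exactly when $p_{ij}\ge T=(a'+s)/R$. A profile is \emph{semi-strategic} if, at every signal, correcting any one dishonest vote would strictly lower the expert's expected payment. Honest voting is neutral, and so is voting with any other personal threshold.

The following standard facts provide a benchmark. They show that neither approval ballots nor strategic reasoning alone prevent reliable decisions.

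\begin{proposition}\label{prop:bench}
Consider the jury model with equal weights, and let $D$ be the total variation distance between $P_0$ and $P_1$. If the experts \emph{follow their signals}, approving $j$ exactly when $\ell(\sigma_{ij})>1$, then $\epsilon\le ke^{-nD^2/2}$. If each expert were paid $\one[W\in G]$ regardless of her ballot, some equilibrium would satisfy the same bound.
\end{proposition}
\begin{proof}
Fix $j\in G$. For $l\notin G$, the variables $\one[j\in B_i]-\one[l\in B_i]$ are independent, lie in $[-1,1]$ and have mean $D$. Hoeffding's inequality and a union bound over $l$ give the first claim. Under the common payment, a profile that minimises $\epsilon$ is an equilibrium \cite{McL}.
\end{proof}

\section{Approval Voting with Bayesian Experts}\label{sec:all}

Consider first an expert who can never change the winner. She prefers to approve $j$ whenever $\Pr[j\in G\mid\sigma_i,W=j]>T$. If failures are very rare, she therefore approves every likely winner, whatever her signal. This does not yet prove anything about equilibria, since an expert may well change the winner, and withdrawing her rejections may cause a failure. We control such effects with the following property of approval voting.

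Let $W_i(B)$ be the winner when expert $i$ submits $B$, with the other ballots and the priority order unchanged. Let $L_i=W_i(U)=W_i(\emptyset)$ be the winner without her.

\begin{lemma}\label{lem:mono}
For all ballots $B$ and $B'$:
\begin{enumerate}
\item[(i)] if $B\subseteq B'$ and $W_i(B')\notin B'\setminus B$, then $W_i(B)=W_i(B')$;
\item[(ii)] $W_i(B\cup B')\in\{W_i(B),W_i(B')\}$;
\item[(iii)] if $L_i\in B$ or $W_i(B)\notin B$, then $W_i(B)=L_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), passing from $B'$ to $B$ preserves the winner's score and raises no other score. Part (ii) follows because no proposal lies in both $B'\setminus B$ and $B\setminus B'$. For (iii), apply (i) to $B\subseteq U$ or to $\emptyset\subseteq B$.
\end{proof}

\begin{theorem}\label{thm:all}
For all $k,m,\Lambda,a,a',s$ there is a constant $c>0$ such that every equilibrium of $\mechav$ has $\epsilon\ge c$, for any number of experts, any weights, any $\Lambda$-bounded signals and any distribution of the priority order.
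\end{theorem}
\begin{proof}
Suppose that some sequence of instances and equilibria has $\epsilon\to0$. Choose $\delta>0$ along the sequence with $\epsilon\le\delta^4$ and $\delta\to0$. All limits refer to this sequence.

Let $K=\Lambda^m$. Any two values of $G$ are at most $m$ exchanges apart, so conditioning on $G$ changes the probability of an event about one ballot by a factor of at most $K$. Hence, if $X=\sum_iX_i$, where $X_i$ is an indicator determined by $B_i$, then
\begin{equation}\label{eq:count}
\E X/K\le\E[X\mid G]\le K\,\E X
\qquad\text{and}\qquad
\mathrm{Var}[X\mid G]\le\E[X\mid G].
\end{equation}
Call a ballot $B$ \emph{safe} for $i$ if $\Pr[W_i(B)\notin G]\le\delta$.

\medskip\noindent\textbf{Step 1: all submitted ballots are safe with probability $1-o(1)$.}
Let $X$ count the experts who submit unsafe ballots, and let $\nu=\E X$. Given $G$, the variables $B_i$ and $W_i(B)$ are independent. So $\Pr[B_i=B,\,W\notin G]\ge\delta\Pr[B_i=B]/K$ for unsafe $B$. Summing over $i$ and $B$, and using Cauchy--Schwarz with \eqref{eq:count},
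\[
\delta\nu/K\le\E[X;W\notin G]\le\delta^2\sqrt{\nu+K\nu^2}.
\]
Thus $\nu\le K^2\delta^2(1+K\nu)$, which forces $\nu\to0$.

\medskip\noindent\textbf{Step 2: a deviation.}
Let $\bar B_i$ be the union of the safe ballots of $i$, and fix one safe ballot $B$. By Lemma~\ref{lem:mono}(ii), $\Pr[W_i(\bar B_i)\notin G]\le2^k\delta$. Let $i$ submit $\bar B_i$ whenever her strategy calls for $B$. By Lemma~\ref{lem:mono}(i), if $W_i(B)\in\bar B_i$ then also $W_i(\bar B_i)\in\bar B_i$. Her gain from the switch is therefore at least
\[
a\cdot\one[W_i(B)\in\bar B_i\setminus B]-2R\cdot\one[W_i(B)\notin G\text{ or }W_i(\bar B_i)\notin G].
\]
The deviation is not profitable, so with $\delta'=2RK(2^k+1)\delta/a$ we get
\begin{equation}\label{eq:dev}
\Pr[B_i=B,\ W\in\bar B_i\setminus B]\le\delta'\Pr[B_i=B].
\end{equation}

\medskip\noindent\textbf{Step 3: the winner receives every approval it safely could.}
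Let $Y_j$ count the experts $i$ for whom $B_i$ is safe and $j\in\bar B_i\setminus B_i$. Summing \eqref{eq:dev} over all $i$ and all safe $B$ with $j\in\bar B_i\setminus B$ gives $\E[Y_j;W=j]\le\delta'\,\E Y_j$. Pass to a subsequence along which, for every $j$, both $\Pr[Y_j=0]$ and $\E Y_j$ converge, the latter possibly to infinity.

If $\E Y_j$ stays bounded, then $\Pr[W=j,Y_j\ge1]\to0$. Otherwise, \eqref{eq:count} and Chebyshev's inequality give $Y_j\ge\E Y_j/(2K)$ with probability $1-o(1)$, and so $\Pr[W=j]\le2K\delta'+o(1)$. Hence $Y_W=0$ with probability $1-o(1)$. Call $j$ \emph{live} if $\lim\Pr[Y_j=0]>0$. The winner is then live with probability $1-o(1)$.

\medskip\noindent\textbf{Step 4: some live proposal wins while being bad.}
Suppose $z,z'\in[0,1]$ satisfy $z'\ge z/K$ and $1-z'\le K(1-z)$. We claim that $z'\ge z^{2K^2}$. If $1-z\le1/(2K)$, then $z'\ge e^{-2K(1-z)}\ge z^{2K}$. Otherwise $z\le e^{-1/(2K)}$, and $z'\ge z/K\ge z^{1+2K\ln K}$. This proves the claim.

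The probability $\Pr[Y_j=0\mid G]$ is a product with one factor per expert. Comparing factor by factor with the value of $G$ that maximises it, we obtain
\[
\Pr[Y_j=0\mid G=A]\ge\Pr[Y_j=0]^{2K^2}\quad\text{for every }A.
\]
Let $j^\star$ be the live proposal with the largest \emph{ceiling} $\sum_{i:\,j\in\bar B_i}w_i$, with ties broken by the priority order. It is independent of $G$ and of the ballots. If all ballots are safe, no score exceeds its ceiling. If also $Y_{j^\star}=0$, then $j^\star$ attains its ceiling and beats all other live proposals. By Steps 1 and 3,
\[
\epsilon\ge\Pr[j^\star\notin G,\ Y_{j^\star}=0]-o(1)\ge\frac{\bar m}{k}\min_{j\text{ live}}\Pr[Y_j=0]^{2K^2}-o(1).
\]
The right side has a positive limit, a contradiction.
\end{proof}

\section{The Best Neutral Equilibrium}\label{sec:neutral}

We now determine how the failure probability depends on the number of proposals. Fix $\Lambda,a,a',s$ and $\mu\in(0,1/2]$, assume that $\mu k\le m\le(1-\mu)k$, and put
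\[
\theta=\left(\frac{\ln k}{k}\right)^{\Lambda-1}.
\]
In this section asymptotic notation refers to $k\to\infty$, and $k$ is assumed large. Implied constants depend only on the fixed parameters, which in the jury model include $P_0$ and $P_1$. They never depend on $n$ or on the weights.

\subsection{A Lower Bound on the Failure Probability}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\mu k\le m\le(1-\mu)k$. Consider any number of experts with any weights and $\Lambda$-bounded signals, and any distribution of the priority order. If a profile is neutral and no expert gains by switching to the rubber stamp, then $\epsilon=\Omega(\theta)$. In particular, this holds in every neutral equilibrium.
\end{theorem}

In a neutral profile, the law of $(G,B_1,\dots,B_n)$ is invariant under relabelling the proposals. The failure probability and the payoffs, with or without a switch to the rubber stamp, are thus the same for every priority order. So we may take the order to be uniformly random. These quantities are then also the same for every value of $G$, and \emph{we fix $G$ for the rest of this subsection}.

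The ballots are now independent, and the law of each is invariant under permutations that preserve $G$. For a transposition $\tau$, the probability of $\tau B$ under $G$ equals the probability of $B$ under $\tau G$. Therefore
\begin{equation}\label{eq:swap}
\Pr[B_i=B]\le\Lambda\Pr[B_i=\tau B].
\end{equation}
Let $x_i$ and $y_i$ be the probabilities that $i$ approves a given good and a given bad proposal, and let $t_i=1-x_i$. By \eqref{eq:swap},
\begin{equation}\label{eq:xy}
x_i\le\Lambda y_i\qquad\text{and}\qquad t_i/\Lambda\le1-y_i\le\Lambda t_i.
\end{equation}
Incentives enter the proof only through the next lemma.

\begin{lemma}\label{lem:stamp}
If expert $i$ does not gain by switching to the rubber stamp, then
\[
y_i\Pr[W\in G\setminus B_i]\le\frac{R\Lambda}{a}\,\epsilon\,t_i
\qquad\text{and}\qquad
\Pr[W\in G\cap B_i]\ge\frac{a}{R+a}-\epsilon.
\]
\end{lemma}
\begin{proof}
Let $e=\Pr[L_i\notin G]$, $d=\Pr[W\in G\setminus B_i]$ and $u=\Pr[W\in G\cap B_i]$. We use Lemma~\ref{lem:mono}(iii) and the independence of $L_i$ and $B_i$.

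If $L_i\in B_i$, then $W=L_i$ and the switch changes nothing. This also shows that $\epsilon\ge ey_i$. If $L_i$ is good and $L_i\notin B_i$, the switch earns $a$. The original ballot earns at most $a$, and it earns $0$ on the event $W\in G\setminus B_i$, which is contained in this case. The remaining case has probability $e(1-y_i)$, and there the switch loses at most $R$. Hence $ad\le Re(1-y_i)$, and the first claim follows from \eqref{eq:xy}.

If $L_i$ is bad and $W$ is good, then $W\in B_i$. So $e\le\epsilon+u$, and $1=\epsilon+u+d\le(1+R/a)(\epsilon+u)$.
\end{proof}

The following lemma is the source of the exponent $\Lambda-1$.

\begin{lemma}\label{lem:phi}
Let $\kappa=1/\bar m$ and suppose $\kappa(\Lambda-1)\le1/2$. Then
\[
\phi_i:=y_i+\frac{1-y_i}{\Lambda}\ge\exp\big(-(1+2\kappa)(\Lambda-1)t_i\big).
\]
\end{lemma}
\begin{proof}
Drop the index $i$. First condition on $|B|=b$, which preserves \eqref{eq:swap}, and let $X=|B\cap G|$. The ballot $B$ approves $b-X$ bad proposals. There are $X(\bar m-b+X)$ ways to exchange an approved good proposal for a rejected bad one, and each gives a ballot with $b-X+1$ bad proposals. A ballot with $X'$ good proposals arises from $(m-X')(b-X')$ such exchanges. Apply \eqref{eq:swap} to each exchange, divide by the number of bad proposals on the resulting ballot, and sum. This yields
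\[
\E\left[\frac{X(\bar m-b+X)}{b-X+1}\right]\le\Lambda\,\E[m-X].
\]
On $[\max\{0,b-\bar m\},b]$, the function on the left is a product of nonnegative, increasing, convex functions of $X$, so it is convex. By Jensen's inequality, the conditional approval probabilities satisfy $x(1-y)\le\Lambda t(y+\kappa)$. Equivalently,
\[
1-y\le\frac{(1+\kappa)\Lambda t}{1+(\Lambda-1)t}.
\]
The right side is concave in $t$, so this inequality survives averaging over $b$. Consequently,
\[
\phi=1-\frac{\Lambda-1}{\Lambda}(1-y)\ge\frac{1-\kappa(\Lambda-1)t}{1+(\Lambda-1)t}\ge e^{-(1+2\kappa)(\Lambda-1)t}.\qedhere
\]
\end{proof}

We also use Feige's inequality \cite{Fei}: if $X$ is a sum of independent nonnegative random variables, each of mean at most $1$, then $\Pr[X<\E X+1]\ge1/13$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\epsilon\le\theta$. Let $\delta=\ln\Lambda/(8\Lambda^2)$, so that $\delta\le(\Lambda-1)/8$. Define
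\[
S=\{i:y_i<k^{-\delta}\},\qquad H=N\setminus S,\qquad\lambda=\sum_{i\in H}t_i.
\]
Thus $\lambda$ is the expected number of experts in $H$ who reject a given good proposal.

\medskip\noindent\textbf{Step 1: the winner is almost unanimous.}
Let $z_i=\Pr[W\in B_i\mid W\in G]$, and consider the law of $(\one[W\in B_i])_{i\in N}$ given $W\in G$. By a union bound over the good proposals, it is pointwise at most $m/(1-\epsilon)$ times the product of the Bernoulli laws with means $x_i$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Writing $\KL$ for binary relative entropy, we get
\begin{equation}\label{eq:entropy}
\sum_{i\in N}\KL(z_i\,\|\,x_i)\le\ln\frac{m}{1-\epsilon}\le2\ln k.
\end{equation}
For $i\in S$, Lemma~\ref{lem:stamp} gives $z_i=\Omega(1)$, while $x_i\le\Lambda k^{-\delta}$. Hence $\KL(z_i\|x_i)\ge z_i\ln(1/x_i)-\ln2=\Omega(\ln k)$. For $i\in H$, the same lemma gives
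\[
\Pr[W\in G\setminus B_i]=O(\epsilon k^\delta)\,t_i.
\]
Since $\epsilon k^\delta\to0$, we have $1-z_i\le t_i/2$. The inequality $\KL(u\|t)\ge(t-u)^2/(2t)$ for $u<t$ then gives $\KL(z_i\|x_i)=\KL(1-z_i\|t_i)\ge t_i/8$. By \eqref{eq:entropy},
\[
|S|=O(1)\qquad\text{and}\qquad\lambda\le16\ln k.
\]
Let $\mathcal E$ be the event that $W$ is good and is approved by every expert in $H$. A union bound shows that
\begin{equation}\label{eq:nice}
\Pr[\mathcal E^c]\le\epsilon+O(\epsilon k^\delta\lambda)\le\epsilon k^{2\delta}=o\big(k^{-(\Lambda-1)/2}\big).
\end{equation}

\medskip\noindent\textbf{Step 2: many good proposals must be unopposed on average.}
Define $\lambda_0$ by $me^{-\lambda_0}=\frac{\Lambda-1}{8}\ln k$. We claim that $\lambda<\lambda_0+2$, and hence that
\begin{equation}\label{eq:lambda}
e^{-\lambda}=\Omega(\ln k/k).
\end{equation}
Suppose not. Apply Feige's inequality to the variables $|G\cap B_i|/m$ for $i\in H$. With probability at least $1/13$, the total $Z=\sum_{i\in H}|G\setminus B_i|$ exceeds $m(\lambda-1)\ge m(\lambda_0+1)$. Condition on sizes $|G\setminus B_i|$ for which this happens. The sets $G\setminus B_i$ are then independent and uniformly random with these sizes. A uniformly random $u$-element set can be coupled to contain $u$ independent uniform draws. So the union of our sets can be coupled to contain $Z$ independent uniform draws from $G$.

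A Poisson number of draws with mean $m\lambda_0$ covers $G$ with probability $(1-e^{-\lambda_0})^m\ge k^{-(\Lambda-1)/4}$. By a Chernoff bound, this number exceeds $Z$ with probability at most $e^{-m/(3\lambda_0)}$. Thus, with probability $\Omega(k^{-(\Lambda-1)/4})$, every good proposal is rejected by some expert in $H$. This contradicts \eqref{eq:nice}.

\medskip\noindent\textbf{Step 3: a bad proposal can take the winner's place.}
Fix $l\notin G$ and let $Y$ be the number of experts in $H$ who reject $l$. For $j\in G$, exchanging $j$ and $l$ in all ballots and in the priority order maps the event $W=j$ bijectively to the event $W=l$. On $\mathcal E\cap\{W=j\}$, this changes at most $|S|+Y$ ballots. By \eqref{eq:swap},
\[
\frac{\epsilon}{\bar m}=\Pr[W=l]\ge\Lambda^{-|S|}\,\E\big[\Lambda^{-Y};\,\mathcal E\cap\{W=j\}\big].
\]
Summing over $j\in G$ gives
\begin{equation}\label{eq:plant}
\E[\Lambda^{-Y};\mathcal E]=O(\epsilon).
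\end{equation}

\medskip\noindent\textbf{Step 4: removing the event $\mathcal E$.}
Let $\Phi=\E[\Lambda^{-Y}]=\prod_{i\in H}\phi_i$. Since $\kappa\lambda\to0$, Lemma~\ref{lem:phi} gives
\begin{equation}\label{eq:Phi}
\Phi\ge\tfrac12e^{-(\Lambda-1)\lambda}.
\end{equation}
By \eqref{eq:nice} and \eqref{eq:plant} we have $\Phi=o(k^{-(\Lambda-1)/2})$, so $\lambda\ge\frac12\ln k$.

Consider the probability measure with density $\Lambda^{-Y}/\Phi$. Under it, $Y$ is a sum of independent indicators with means $(1-y_i)/(\Lambda\phi_i)\ge t_i/\Lambda^2$. Its mean is thus at least $\ln k/(2\Lambda^2)$. By Chebyshev's inequality, this measure gives probability at least $1/2$ to the event $Y\ge\ln k/(4\Lambda^2)$. On that event $\Lambda^{-Y}\le k^{-2\delta}$. Hence
\[
\frac\Phi2\le\E\left[\Lambda^{-Y};\,Y\ge\frac{\ln k}{4\Lambda^2}\right]\le\E[\Lambda^{-Y};\mathcal E]+k^{-2\delta}\Pr[\mathcal E^c]=O(\epsilon).
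\]
Together with \eqref{eq:Phi} and \eqref{eq:lambda}, this gives $\epsilon=\Omega(\theta)$.
\end{proof}

\begin{remark}
In the repeated game of \cite{ABLM}, weights follow each expert's fraction of correct predictions. The indicator of a correct vote on the winner is the reward with $a=a'=1$ and $s=0$. So in any neutral profile that beats the bound of Theorem~\ref{thm:lower} for these parameters, some expert would be right more often as a rubber stamp.
\end{remark}

\subsection{A Matching Equilibrium}\label{sec:upper}

We return to random $G$. In our equilibrium an expert rejects a proposal only when she sees the strongest possible evidence against it. For identically distributed signals and a signal $\sigma$ of positive probability, let
\[
\Lambda_j(\sigma)=\frac{\Pr[\sigma\mid j\notin G]}{\Pr[\sigma\mid j\in G]}.
\]

\begin{definition}[Rare Alarms]
Identically distributed $\Lambda$-bounded signals have \emph{rare alarms} of rate $\rho\in(0,k^{-\Lambda-3}]$ if there are distinct signals $\alpha_1,\dots,\alpha_k$ with the following properties:
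\begin{itemize}
\item $\tau\alpha_j=\alpha_{\tau(j)}$ for every permutation $\tau$;
\item $\Pr[\alpha_j\mid G]$ equals $\rho$ if $j\in G$, and $\Lambda\rho$ otherwise;
\item $\Lambda_j(\sigma)\le\Lambda-k^{-2}$ for every $\sigma\ne\alpha_j$ of positive probability.
\end{itemize}
\end{definition}

The simplest example has $\rho=k^{-\Lambda-3}$ and puts all the remaining probability on one uninformative signal. The jury model is another example.

\begin{proposition}\label{prop:alarms}
For large $k$, the jury model has rare alarms of rate $2^{-\Theta(k)}$.
\end{proposition}
\begin{proof}
Let $\alpha_j$ have the symbol minimising $\ell$ in coordinate $j$ and the symbol maximising $\ell$ elsewhere. The first two properties and the size of $\rho$ follow from independence.

For the third, note that exchanging $j$ with a random bad proposal turns a uniform $G\ni j$ into a uniform $G\not\ni j$. So $\Lambda_j(\sigma)$ is the average of the ratios $\ell(\sigma(l))/\ell(\sigma(j))$ over $l\ne j$, with weights $\Pr[l\notin G\mid\sigma,j\in G]/\bar m$. Here $\sigma(l)$ is coordinate $l$ of $\sigma$. These weights sum to $1$, and any two are within a factor $\Lambda$ by $\Lambda$-boundedness. Each is thus at least $1/(\Lambda k)$. All the ratios are at most $\Lambda$, and if $\sigma\neq\alpha_j$ one of them is $\Lambda-\Omega(1)$. Hence $\Lambda_j(\sigma)\le\Lambda-\Omega(1/k)$.
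\end{proof}

An \emph{auditor} is an expert who submits $U\setminus\{j\}$ on signal $\alpha_j$, for each $j$, and submits $U$ on all other signals.

\begin{theorem}\label{thm:upper}
Let $\mu k\le m\le(1-\mu)k$ with $k$ large. Suppose that weights are equal, the priority order is uniformly random, signals have rare alarms of rate $\rho$, and $n\ge(\ln k)/\rho$. Then, for some $h$, the profile with $h$ auditors and $n-h$ rubber stamps is a pure neutral equilibrium with $\epsilon=O(\theta)$. It is semi-strategic if $T>m/(m+\Lambda\bar m)$.
\end{theorem}

The last condition says only that an honest expert sometimes rejects a proposal.

\begin{proof}
Consider an expert who faces $h$ auditors and any number of rubber stamps. Let $V_j$ be the number of these auditors who reject $j$. We implement the tie-breaking by giving $j$ the \emph{position} $Z_j=V_j+\xi_j$, with independent $\xi_j$ uniform on $[0,1]$. A rejection by our expert adds $1$ to a position, and the lowest position wins. Let $j_1,j_2,\dots$ be the proposals in increasing order of $Z_j$. Define the events
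\[
\mathcal I_1=\{j_1\in G,\ Z_{j_2}>Z_{j_1}+1\},\qquad
\mathcal I_2=\{j_1,j_2\in G,\ Z_{j_2}<Z_{j_1}+1<Z_{j_3}\}.
\]
Let $\Delta$ be her payment from rejecting only $j_1$ minus her payment from approving everything, and put
\[
\Delta^+=\E[\Delta;j_1\notin G],\qquad\Delta^-=-\E[\Delta;j_1\in G],\qquad\Gamma(h)=\Lambda\Delta^+-\Delta^-.
\]
Rejecting only $j$ has no effect unless $j=j_1$. By symmetry, given $G$, its expected gain over approving everything is $-\Delta^-/m$ if $j\in G$, and $\Delta^+/\bar m$ otherwise. At a signal $\sigma$ the gain is therefore
\begin{equation}\label{eq:single}
g_j(\sigma)=\frac{\Pr[j\in G\mid\sigma]}{m}\big(\Lambda_j(\sigma)\Delta^+-\Delta^-\big).
\end{equation}

\medskip\noindent\textbf{Step 1: estimates.}
Let $\lambda=h\rho$ and $M=me^{-\lambda}$. We consider the integers $h$ for which
\begin{equation}\label{eq:range}
\tfrac12(\Lambda-1)\ln k\le M\le2(\Lambda-1)\ln k.
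\end{equation}
They form an interval, at whose ends $M$ is within $o(1)$ of the two bounds. On this interval $(1-o(1))\ln k\le\lambda\le\ln k$, so $h\le n$. Moreover,
\[
\epsilon_0:=\frac{\bar m}{m}e^{-(\Lambda-1)\lambda}=\Theta(\theta).
\]
We claim that, uniformly on the interval,
\begin{align}
&\Pr[j_1\notin G]\le(1+o(1))\epsilon_0,\qquad\Pr[j_1\in G,\ j_2\notin G]\le(1+o(1))\epsilon_0,\label{eq:a}\\
&\Delta^+\ge(1-o(1))(a+s)\epsilon_0,\label{eq:b}\\
&\Omega(e^{-M}/\lambda)-o(\theta)\le\Pr[\mathcal I_1]\le O(Me^{-M})+o(\theta),\label{eq:c}\\
&\Pr[\mathcal I_2]\ge\tfrac12M\Pr[\mathcal I_1]-o(\theta).\label{eq:d}
\end{align}
Given $G$, the total number of rejections is binomial with $h$ trials and success probability at most $k\Lambda\rho$. Its total variation distance from the Poisson law with the same mean is at most $h(k\Lambda\rho)^2=o(\theta/M)$. So in proving the claims we may take the $V_j$ to be independent Poisson variables, with mean $\lambda$ for good $j$ and $\Lambda\lambda$ for bad $j$. Let $Q$ be the number of good proposals with $V_j=0$. It is binomial with mean $M$.

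\emph{Proof of \eqref{eq:a}.} At a point $z$, the density of a bad position is $e^{-(\Lambda-1)\lambda}\Lambda^{\lfloor z\rfloor}$ times that of a good one. Let $V_{(r)}$ be the $r$th smallest of $m+1$ independent Poisson variables of mean $\lambda$. A given bad proposal then has exactly $r-1$ good proposals below it with probability
\[
\frac{e^{-(\Lambda-1)\lambda}}{m+1}\,\E\big[\Lambda^{V_{(r)}}\big].
\]
By a union bound, it suffices to show that $\E[\Lambda^{V_{(2)}}]=1+o(1)$. We have $\Pr[V_{(2)}\ge1]=o(1)$ because $M\to\infty$. Also
\[
\Pr[V_{(2)}\ge2]\le(m+1)(1-\lambda e^{-\lambda})^m\le(m+1)e^{-M\lambda}=k^{-\omega(1)},
\]
while $\E[\Lambda^{2V_{(2)}}]\le2e^{(\Lambda^2-1)\lambda}=k^{O(1)}$. By Cauchy--Schwarz, the event $V_{(2)}\ge2$ contributes $o(1)$ to $\E[\Lambda^{V_{(2)}}]$, as required.

\emph{Proof of \eqref{eq:b}.} If $j_1$ is bad then $\Delta\ge0$, as $-s$ is the lowest payment. Suppose that exactly one bad proposal has $V_j=0$, that $Q\ge1$, and that this bad proposal is $j_1$. Then $\Delta=a+s$. Since $\bar me^{-\Lambda\lambda}=M\epsilon_0=o(1)$, this event has probability
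\[
(1-o(1))M\epsilon_0\,\E\left[\frac{\one[Q\ge1]}{Q+1}\right]\ge(1-o(1))M\epsilon_0\left(\frac1{M+1}-e^{-M}\right)=(1-o(1))\epsilon_0.
\]

\emph{Proof of \eqref{eq:c}.} The event $\mathcal I_1$ implies $Q\le1$, which gives the upper bound. Conversely, with $\eta=1/(M\lambda)$, it occurs if one good position lies in $[0,\eta]$ and all other positions exceed $1+\eta$. This has probability
\[
m\eta e^{-\lambda}\big(1-e^{-\lambda}(1+\lambda\eta)\big)^{m-1}\big(1-e^{-\Lambda\lambda}(1+\Lambda\lambda\eta)\big)^{\bar m}=(1+o(1))\frac{e^{-M-1}}{\lambda}.
\]

\emph{Proof of \eqref{eq:d}.} Let $F$ and $f$ be the distribution function and density of a good position, and let $\psi(z)$ be the probability that all bad positions exceed $z+1$. Then
\begin{align*}
\Pr[\mathcal I_1]&=\int_0^\infty mf(z)\,(1-F(z+1))^{m-1}\psi(z)\,dz,\\
\Pr[\mathcal I_2]&=\int_0^\infty mf(z)\,(m-1)\big(F(z+1)-F(z)\big)(1-F(z+1))^{m-2}\psi(z)\,dz.
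\end{align*}
We have $f\ge e^{-\lambda}$ on $[0,2)$. So for $z\le1$ the second integrand is at least $(m-1)e^{-\lambda}\ge M/2$ times the first. The range $z>1$ contributes at most $m(1-\lambda e^{-\lambda})^{m-1}=k^{-\omega(1)}$ to the first integral.

\medskip\noindent\textbf{Step 2: the number of auditors.}
Suppose that $j_1$ is good. On $\mathcal I_1$ we have $\Delta=-a$. Otherwise the rejection makes $j_2$ win, and $\Delta$ is $0$ or $-(a+s)$ according to whether $j_2$ is good or bad. By \eqref{eq:a} and \eqref{eq:b},
\begin{equation}\label{eq:Gamma}
(\Lambda-1-o(1))(a+s)\epsilon_0\le\Gamma(h)+a\Pr[\mathcal I_1]\le O(\theta).
\end{equation}
By \eqref{eq:c}, $\Pr[\mathcal I_1]$ is $o(\theta)$ at the smallest $h$ satisfying \eqref{eq:range}, and $\omega(\theta)$ at the largest. So there are consecutive integers $h^\star-1$ and $h^\star$ in the interval with
\[
\Gamma(h^\star-1)\ge0>\Gamma(h^\star).
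\]
We use $h^\star$ auditors. An auditor then faces $h=h^\star-1$ others, and a rubber stamp faces $h=h^\star$. One extra auditor changes the positions with probability at most $k\Lambda\rho$. Hence $|\Gamma(h)|=O(k\rho)=o(\theta k^{-2})$ for both values of $h$. By \eqref{eq:Gamma} and \eqref{eq:d}, both values satisfy
\begin{equation}\label{eq:I2}
\Pr[\mathcal I_1]=\Omega(\theta)\qquad\text{and}\qquad\Pr[\mathcal I_2]=\Omega(\theta\ln k).
\end{equation}

\medskip\noindent\textbf{Step 3: single rejections.}
By \eqref{eq:single}, $g_j(\alpha_j)$ has the sign of $\Gamma(h)$. It is nonnegative for an auditor and negative for a rubber stamp. For $\sigma\ne\alpha_j$, we have
\[
\Lambda_j(\sigma)\Delta^+-\Delta^-\le\Gamma(h)-k^{-2}\Delta^+<0
\]
by \eqref{eq:b}. So $g_j(\sigma)<0$ for every expert.

\medskip\noindent\textbf{Step 4: multiple rejections.}
Let $g_J(\sigma)$ be the gain from rejecting a set $J$ with $|J|\ge2$. We show that $g_J(\sigma)<\sum_{j\in J}g_j(\sigma)$.

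The sum equals $\E[\Delta\cdot\one[j_1\in J]\mid\sigma]$. Unless both $j_1$ and $j_2$ lie in $J$, the realised gain from rejecting $J$ is exactly $\Delta\cdot\one[j_1\in J]$. So suppose that both lie in $J$, and compare rejecting $J$ with rejecting only $j_1$.
\begin{itemize}
\item On the event $\mathcal B$ that $j_1$ or $j_2$ is bad, rejecting $J$ earns at most $R$ more.
\item If both are good and $\mathcal I_1$ holds, then $j_1$ wins either way and the payments agree.
\item If both are good and $\mathcal I_1$ fails, rejecting only $j_1$ earns $a$. When $J$ is rejected, the winner is $j_1$ or lies outside $J$, so the payment is at most $a$. On $\mathcal I_2$ the winner is $j_1$ and the payment is $0$.
\end{itemize}
It follows that
\begin{equation}\label{eq:multi}
g_J(\sigma)-\sum_{j\in J}g_j(\sigma)\le R\Pr[\mathcal B,\ j_1,j_2\in J\mid\sigma]-a\Pr[\mathcal I_2,\ j_1,j_2\in J\mid\sigma].
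\end{equation}

Fix distinct proposals $j$ and $l$, and consider the four probabilities of $\sigma$ conditional on the qualities of $j$ and $l$. They are within a factor $\Lambda^2$ of one another. Indeed, we can change the quality of $j$ or of $l$ by one exchange with a random proposal of the opposite quality outside $\{j,l\}$, and this keeps the rest of $G$ uniform. Now let $\mathcal A\in\{\mathcal B,\mathcal I_2\}$. This event is invariant under relabelling, and $\sigma$ is independent of the positions given $G$. So both $\Pr[\sigma\mid\mathcal A,j_1=j,j_2=l]$ and $\Pr[\sigma]$ are averages of the four probabilities. By Bayes' rule,
\[
\Lambda^{-2}\frac{\Pr[\mathcal A]}{k(k-1)}\le\Pr[\mathcal A,\ j_1=j,\ j_2=l\mid\sigma]\le\Lambda^2\frac{\Pr[\mathcal A]}{k(k-1)}.
\]
The right side of \eqref{eq:multi} is therefore at most
\[
\frac{|J|(|J|-1)}{k(k-1)}\Big(R\Lambda^2\Pr[\mathcal B]-a\Lambda^{-2}\Pr[\mathcal I_2]\Big).
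\]
This is negative, since $\Pr[\mathcal B]=O(\theta)$ by \eqref{eq:a} and $\Pr[\mathcal I_2]=\Omega(\theta\ln k)$ by \eqref{eq:I2}.

\medskip
By Step 3, at most one of the numbers $g_j(\sigma)$ is nonnegative. So $g_J(\sigma)<\max\{0,\max_jg_j(\sigma)\}$, and every prescribed ballot is a best response. It is the unique one, except that an auditor with signal $\alpha_j$ may be indifferent to approving $j$. Her opinion of $j$ is then $m/(m+\Lambda\bar m)$. If this is below $T$, her rejection is honest, and the profile is semi-strategic. Finally, the failure probability is $\Pr[j_1\notin G]$ with $h=h^\star$, which is $O(\theta)$ by \eqref{eq:a}.
\end{proof}

For the signal structure with $\rho=k^{-\Lambda-3}$, polynomially many experts thus attain the lower bound. For the jury model, we combine Theorems~\ref{thm:lower} and~\ref{thm:upper} with Propositions~\ref{prop:bench} and~\ref{prop:alarms}.

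\begin{corollary}
Consider the jury model with $\mu k\le m\le(1-\mu)k$ and a uniformly random priority order. The infimum of the failure probability of $\mechav$ over all numbers of experts, all weights and all neutral equilibria is
\[
\Theta\left(\Big(\frac{\log k}{k}\Big)^{\Lambda-1}\right)\qquad\text{as }k\to\infty.
\]
For large $k$, a committee of $O(\log k)$ equally weighted experts who follow their signals fails with smaller probability than any of these equilibria.
\end{corollary}

\section{Conclusions and Open Problems}

Paying experts for being right about the implemented update limits how reliable that update can be, once the experts take into account how it was chosen. In our model, neither a larger committee nor a better choice of weights removes the limit. For neutral equilibria we determined it up to a constant factor. Two questions remain open:
\begin{itemize}
\item Theorem~\ref{thm:all} gives no explicit rate. Can equilibria that are not neutral, and that exploit a known ordering of the proposals, have failure probability $o(\theta)$?
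\item Our tight bound assumes that the number of good proposals is known. What is the rate when qualities are independent, so that an expert's signal also tells her how difficult the round is?
\end{itemize}

\end{document}
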